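# Globally Near-Optimal Solutions of the Inner Problem of Adversarial Robustness for Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Maurya, Barik and Honorio express the inner problem of adversarial training for two-layer networks, with any norm and any activation, as a difference of convex (DC) program. Their method reaches a critical point. We give a global guarantee in the same generality and identify its cost.

On the algorithmic side, we solve the problem up to $\delta$ times the budget-scaled path norm in expected time $\mathcal V(\tau\delta/150)^{1+\tau}$, up to polynomial factors, for any $\tau\in(0,1]$. Here $\mathcal V$ is a volumetric invariant of the norm, which the algorithm does not need to know. The output is one list of perturbations that serves all samples.

On the complexity side, we show for every norm that such a list can require $\mathcal V(11\delta)$ members. If 3-SAT needs almost exponential circuits, then every method needs time $\exp((\ln\mathcal V(C\delta))^{1-o(1)})$, up to polynomial factors, even for ReLU networks. For $\ell_p$ with $1<p<\infty$, our running time is $\exp(O(\delta^{-\max(2,p)}))$ times a fixed polynomial.

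## 1 Introduction

A classifier that is accurate on clean data can fail on slightly perturbed inputs. Adversarial training addresses this by replacing each sample with its worst perturbation in a norm ball. The training loss reflects robustness only if this inner problem is solved well.

Maurya, Barik and Honorio [1] solve the inner problem in closed form for linear models. Their first main result [1, Theorem 3] treats two-layer networks with any norm and any activation by DC programming, an approach also taken in [2]. The resulting critical point can be far from optimal. Semidefinite attacks on ReLU networks under the $\ell_\infty$ norm are studied in [3]. Exact solutions are out of reach in general: approximating the maximum of a two-layer ReLU network within any multiplicative factor is NP-hard, and W[1]-hard in the input dimension [4]. We therefore ask for a small additive error.

The closest global guarantee we know is due to Zhang, Lee, Wainwright and Jordan [5, Theorem 2]. In the setting of learning halfspaces, they minimize an average of Lipschitz functions of linear forms over an $\ell_p$ ball with $1\le p\le2$. They also exclude time polynomial in $1/\delta$ unless RP = NP. Table 1 compares these results with ours.

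**Table 1.** Time for accuracy $\delta$, omitting polynomial factors. The last column assumes Hypothesis SH of Section 4.3, and $\zeta>0$ is arbitrary.

| Norm constraint | Prior results | Our solution | Our time lower bound |
|---|---|---|---|
| Any norm | Critical point [1]; grid search, $(2/\delta)^{O(d)}$ | $\mathcal V(\tau\delta/150)^{1+\tau}$, Theorem 2 | $\exp((\ln\mathcal V(C\delta))^{1-\zeta})$, Theorem 4 |
| $\ell_p$, $1<p\le2$ | $\exp(O(\delta^{-2}\ln(1/\delta)))$ [5] | $\exp(O(\delta^{-2}))$, Corollary 5 | $\exp(\delta^{-2+\zeta})$ |
| $\ell_p$, $2<p<\infty$ | Not treated in [5] | $\exp(O(\delta^{-p}))$, Corollary 5 | $\exp(\delta^{-p+\zeta})$ |

**Our Contributions.**

- **A global solution for every norm.** A single algorithm handles all norms and all locally Lipschitz activations. It accesses the norm only through the worst-case perturbation of a linear model.
- **Lower bounds for every norm.** Unconditionally, the size of its list is optimal up to the exponent $1+\tau$ and a constant rescaling of $\delta$. Under SH, its running time is nearly optimal among all algorithms, in the sense of Table 1.
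- **Extensions.** The convex part of the objective can be removed from the error bound, and the method applies at any depth.

Several ingredients come from earlier work. Volumes of coordinate projections were related to metric entropy by Rudelson and Vershynin [6]. The sum of projection volumes in our Lemma 8 appears in the work of Leinster and Meckes on magnitude [7], and Meckes [8] derives packing bounds from it. Randomly shifted hyperplanes are used in one-bit sensing [9]. Lemma 9 uses the double sampling argument of Vapnik and Chervonenkis, as in [10]. Algorithms whose cost is governed by an $\ell_\infty$ covering number appear in [11].

What we add is an efficient construction of a net, for an arbitrary norm, with no logarithmic loss in the exponent and with a rule that detects when to stop. We also prove the accompanying hardness for each norm.

## 2 Preliminaries

**Notation.** Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with unit ball $\mathcal B$. Its dual norm is $\|\cdot\|_*$, with unit ball $\mathcal B_*$. We write $[k]=\{1,\dots,k\}$, and $\mathrm{vol}_k$ for Lebesgue measure, with $\mathrm{vol}_0=1$.

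Given a sample $(\mathbf x,y)$ with $y\in\{\pm1\}$, the margin of a two-layer network under a perturbation $\boldsymbol\Delta$ is

$$f(\boldsymbol\Delta)=y\sum_{i=1}^h v_i\,\sigma\big(\mathbf w_i^\top(\mathbf x+\boldsymbol\Delta)+b_i\big).$$

The inner problem is to maximize $\log(1+e^{-f(\boldsymbol\Delta)})$ over $\|\boldsymbol\Delta\|\le\epsilon$, or equivalently to minimize $f$. The model of [1] is the case $b_i=0$.

Let $L$ be a Lipschitz constant of $\sigma$ on the pre-activations reachable within the budget. Finite convex functions are locally Lipschitz, so $L$ exists for every activation with a DC decomposition. Put

$$\Lambda=\epsilon L\sum_{i=1}^h|v_i|\,\|\mathbf w_i\|_*.$$

This is the usual path-norm bound on $|f(\boldsymbol\Delta)-f(\mathbf 0)|$. Units with $v_i\mathbf w_i=\mathbf 0$ are constant and are ignored.

**Definition 1.** A perturbation $\boldsymbol\Delta\in\epsilon\mathcal B$ is *$\delta$-optimal* if $f(\boldsymbol\Delta)\le\min_{\epsilon\mathcal B}f+\delta\Lambda$.

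The logistic and hinge losses are monotone and 1-Lipschitz in $f$. A $\delta$-optimal perturbation therefore attains the worst-case loss up to $\delta\Lambda$.

**Definition 2.** A matrix $\mathbf U\in\mathbb R^{k\times d}$ is *admissible* if its rows lie in $\mathcal B_*$. The *volume profile* of the norm is

$$\mathcal V(\delta)=\max_{0\le k\le d}\ \max_{\mathbf U\in\mathbb R^{k\times d}\text{ admissible}}\ \frac{\mathrm{vol}_k(\mathbf U\mathcal B)}{\delta^k}.$$

The profile is nonincreasing and at least 1. Since $\mathbf U\mathcal B\subseteq[-1,1]^k$, we have $\mathcal V(\delta)\le\max(1,2/\delta)^d$. Allowing $k>d$ changes nothing, because the volume is then zero.

## 3 Warm Up

### 3.1 Linear Models and Critical Points

For a linear model, the inner problem amounts to finding $\mathbf z\in\partial\|\mathbf g\|_*$, that is, a point $\mathbf z\in\mathcal B$ with $\mathbf g^\top\mathbf z=\|\mathbf g\|_*$ [1, Theorems 1 and 2]. We call this operation the *linear oracle*. Running time counts arithmetic operations, random draws, oracle calls and evaluations of $\sigma$. Appendix A covers finite precision.

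One nonlinear unit already defeats local guarantees. Take $f(\boldsymbol\Delta)=-\mathrm{ReLU}(\mathbf w^\top\boldsymbol\Delta-\epsilon/2)$ with $\|\mathbf w\|_*=1$. Then $\mathbf 0$ is a local minimum whose value exceeds the optimum by $\Lambda/2$.

### 3.2 Enumerating Cells

A *cut* is a pair $(\mathbf a,\theta)\in\mathcal B_*\times[-1,1]$. Fix a sequence of cuts. For a pattern $\mathbf s\in\{\pm1\}^t$ and a slack $\alpha\ge0$, define

$$\mathcal K_\alpha(\mathbf s)=\{\mathbf z\in\mathcal B:\ s_j(\mathbf a_j^\top\mathbf z-\theta_j)\ge-\alpha\ \text{ for all }j\in[t]\},$$

$$\mathcal P_\alpha(t)=\{\mathbf s\in\{\pm1\}^t:\ \mathcal K_\alpha(\mathbf s)\ne\emptyset\}.$$

Every member of $\mathcal P_\alpha(t)$ extends to a member of $\mathcal P_\alpha(t+1)$. Thus $|\mathcal P_\alpha(t)|$ is nondecreasing in $t$, as well as in $\alpha$.

**Lemma 1.** Let $\alpha\in[0,1]$ and $\kappa>0$. With at most $\lceil9t/\kappa^2\rceil$ oracle calls, one can either find a point of $\mathcal K_{\alpha+\kappa}(\mathbf s)$ or correctly report that $\mathcal K_\alpha(\mathbf s)$ is empty.

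The procedure **Enumerate** with slack $\alpha$ starts from the empty pattern. At level $j$, it extends each retained pattern by both signs. It retains an extension $\mathbf s$ if Lemma 1 returns a point, which we denote $\mathbf z_{\mathbf s}$. By induction, the retained set $\mathcal R_j$ satisfies

$$\mathcal P_\alpha(j)\subseteq\mathcal R_j\subseteq\mathcal P_{\alpha+\kappa}(j).\tag{1}$$

## 4 Main Results

### 4.1 Two-Layer Neural Networks

Let $\mathbf u_i=\mathbf w_i/\|\mathbf w_i\|_*$, and let $\mu$ be the probability vector with $\mu_i\propto|v_i|\|\mathbf w_i\|_*$. Define

$$\rho(\mathbf z,\mathbf z')=\sum_i\mu_i\,|\mathbf u_i^\top(\mathbf z-\mathbf z')|.$$

For every sample, bias vector and activation,

$$|f(\epsilon\mathbf z)-f(\epsilon\mathbf z')|\le\Lambda\,\rho(\mathbf z,\mathbf z')\qquad(\mathbf z,\mathbf z'\in\mathcal B).\tag{2}$$

A *random cut* is $(\mathbf u_i,\theta)$, where $i\sim\mu$ and $\theta$ is independent and uniform on $[-1,1]$.

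> **Algorithm 1: Global perturbation list**
>
> **Input:** weights $(v_i,\mathbf w_i)_{i\in[h]}$, budget $\epsilon$, and parameters $\delta\in(0,1)$, $\tau\in(0,1]$.
>
> Set $\gamma=\delta/150$ and $\kappa=\tau\gamma$. For rounds $\lambda=1,2,\dots$:
>
> 1. Set $t=\lceil\lambda/\gamma\rceil$ and $M=e^{5(1+\tau)\gamma t}$. Draw $2t$ fresh independent random cuts.
> 2. Run Enumerate on all $2t$ cuts with slack $\kappa$. If some level retains more than $M$ patterns, abandon the round.
> 3. Otherwise, run Enumerate on the first $t$ cuts with slack 0. Output $\mathcal L=\{\epsilon\mathbf z_{\mathbf s}:\mathbf s\in\mathcal R_t\}$ and stop.

**Theorem 2.** For any norm, the following holds with probability at least $0.98$: the list $\mathcal L$ contains a $\delta$-optimal perturbation for every sample, every bias vector and every locally Lipschitz activation. The expected size of $\mathcal L$ is $O(\mathcal V(\tau\delta/150)^{1+\tau})$, and the expected running time is

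$$\mathcal V(\tau\delta/150)^{1+\tau}\cdot\mathrm{poly}\big(d,h,1/(\tau\delta)\big).$$

The implied constant and the polynomial do not depend on the norm.

To solve the inner problem for a sample, one evaluates $f$ on $\mathcal L$ and takes the best member. Merging $\lceil\ln(1/\beta)\rceil$ independent lists lowers the failure probability to at most $\beta$. The proof uses only matrices whose rows are among the $\mathbf u_i$. The bounds therefore also hold with this smaller, network-dependent profile.

*Proof sketch.* The expected number of cells is at most a weighted sum of volumes of coordinate projections, so Step 2 succeeds once $5\lambda$ slightly exceeds $\ln\mathcal V(\kappa)$. Double sampling shows that few cells for $2t$ cuts is unlikely to coincide with a wide cell for the first $t$ cuts. Inequality (2) then gives the guarantee. The full proof is in Appendix B.1.

### 4.2 Optimality of the List

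**Theorem 3.** For every norm and every $\delta\in(0,1)$, there is a two-layer ReLU network without biases with the following property. At budget $\epsilon=1$, any list that contains a $\delta$-optimal perturbation for every sample has at least $\mathcal V(11\delta)$ members.

### 4.3 Near-Optimality of the Running Time

An algorithm that sees the sample need not build a list, so a lower bound on time requires a complexity assumption. We avoid the Exponential Time Hypothesis, whose refutation was announced in October 2026. We use instead the circuit form of the Satisfiability Hypothesis of Stearns and Hunt [12]; see [13] for the uniform form as a replacement for ETH.

**Hypothesis SH.** For every $\zeta>0$ and all sufficiently large $N$, deciding satisfiability of 3-CNF formulas of length $N$ requires Boolean circuits of size at least $\exp(N^{1-\zeta})$.

To control bit lengths, call a norm *well scaled* if $2^{-d}\|\mathbf z\|_2\le\|\mathbf z\|\le2^d\|\mathbf z\|_2$. By John's theorem, every norm is well scaled in suitable coordinates.

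**Theorem 4.** Assume SH. There is an absolute constant $C$ such that for every $\zeta\in(0,1)$ there is an $H_0$ with the following property. Take any well scaled norm on $\mathbb R^d$ and any $\delta\in(0,1)$ with $H:=\ln\mathcal V(C\delta)\ge H_0$. Suppose a randomized Boolean circuit finds a $\delta$-optimal perturbation, with probability at least $2/3$, for each two-layer ReLU instance (biases allowed) of length at most $(d/\delta)^C$. Then its size is at least

$$(\delta/d)\exp(H^{1-\zeta}).$$

The circuit may depend on the norm and on $\delta$ in an arbitrary way.

## 5 Implications

### 5.1 The $\ell_p$ Norms

**Corollary 5.** Fix $1<p<\infty$ and let $r=\max(2,p)$. For the $\ell_p$ norm, $\ln\mathcal V(\delta)=O_p(\delta^{-r})$ in every dimension, and $\ln\mathcal V(\delta)\ge\delta^{-r}/3$ when $d\ge\delta^{-r}\ge1$. Hence a $\delta$-optimal perturbation can be found, with probability at least $0.98$, in expected time

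$$\exp(O_p(\delta^{-r}))\,\mathrm{poly}(d,h).$$

Under SH, $r$ cannot be replaced by a smaller number, even for ReLU networks. For $\ell_1$, the expected time is $(2d)^{O(\delta^{-2})}\mathrm{poly}(h)$.

For $p=1$ and $p=2$, the logarithm in [5] can also be removed by standard special arguments, namely Maurey sparsification and covering an ellipsoid. Algorithm 1 needs no such structure.

### 5.2 DC Programs

**Corollary 6.** Write $f=g+f_1$, where $g$ is convex and $f_1$ is a two-layer network with scale $\Lambda_1$. Run Algorithm 1 on $f_1$. For each output pattern $\mathbf s$, minimize $g$ over the convex set $\epsilon\mathcal K_\kappa(\mathbf s)$. With probability at least $0.98$, one of these minimizers has $f$-value at most $\min_{\epsilon\mathcal B}f+\delta\Lambda_1$.

Thus an expected $O(\mathcal V(\tau\delta/150)^{1+\tau})$ convex programs give a global guarantee. For ReLU, the error need only count the units that have $yv_i<0$ and whose pre-activation changes sign inside the ball.

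### 5.3 Deeper Networks

Consider a feedforward network with 1-Lipschitz activations, first-layer rows $\mathbf w_i$, later weight matrices $\mathbf W_2,\dots,\mathbf W_\ell$, and output weights $\mathbf v$. Using entrywise absolute values, put

$$\boldsymbol\pi^\top=|\mathbf v|^\top|\mathbf W_\ell|\cdots|\mathbf W_2|,\qquad\Lambda=\epsilon\sum_i\pi_i\|\mathbf w_i\|_*.$$

**Corollary 7.** Theorem 2 holds at every depth, with $\pi_i$ in place of $|v_i|$. Conversely, consider randomized methods that know the weights, do not know the biases, and adaptively query values and gradients of $f$. For every norm, finding a $\delta$-optimal perturbation with probability $1/2$ on all three-layer ReLU networks requires at least $\mathcal V(17\delta)/2-1$ queries.

## 6 Concluding Remarks

The volume profile governs the cost of solving the inner problem globally, for every norm. The error is additive on the scale $\Lambda$, which can be much larger than the actual variation of a trained network. Our constants are large, and we make no claim of practical speed. Two questions remain open: whether a deterministic algorithm achieves the same bound, and whether time $\mathcal V(c\delta)^{o(1)}$, up to polynomial factors, is possible for a single sample.

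## Appendix A. Proofs of Section 3: Warm Up

**Proof of Lemma 1.** We use Blackwell's approachability argument [14]. Put $g_j(\mathbf z)=-s_j(\mathbf a_j^\top\mathbf z-\theta_j)-\alpha$. Then $|g_j|\le3$ on $\mathcal B$, and $\mathcal K_\alpha(\mathbf s)=\{\mathbf z\in\mathcal B:\mathbf g(\mathbf z)\le\mathbf 0\}$.

Start with $\mathbf r_0=\mathbf 0$. At step $n$, use the oracle to find $\mathbf z_n\in\mathcal B$ minimizing the affine function $\langle\mathbf r_{n-1}^+,\mathbf g(\mathbf z)\rangle$, where $+$ denotes the coordinatewise positive part. If the minimum is positive, then $\mathcal K_\alpha(\mathbf s)$ is empty. Otherwise set $\mathbf r_n=\mathbf r_{n-1}+\mathbf g(\mathbf z_n)$. In that case,

$$\|\mathbf r_n^+\|_2^2\le\|\mathbf r_{n-1}^++\mathbf g(\mathbf z_n)\|_2^2\le\|\mathbf r_{n-1}^+\|_2^2+9t.$$

After $n=\lceil9t/\kappa^2\rceil$ steps, let $\bar{\mathbf z}\in\mathcal B$ be the average of the iterates. Each coordinate of $\mathbf g(\bar{\mathbf z})=\mathbf r_n/n$ is at most $3\sqrt{t/n}\le\kappa$. ∎

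**Finite precision.** The thresholds enter the algorithm only through Lemma 1. One may round them to within $\kappa/4$ and run the test with slack $\alpha+\kappa/4$ and tolerance $\kappa/2$. The answer is then valid for the unrounded cuts.

An oracle returning a point of $\mathcal B$ with additive error 1 also suffices. Report emptiness only when the value found exceeds 1, and replace $9t$ by $9t+2$. Finally, each $\|\mathbf w_i\|_*$ may be replaced by a rational upper bound within a factor 2, at the cost of halving $\delta$.

## Appendix B. Proofs of Section 4: Main Results

### B.1 Proof of Theorem 2

**Lemma 8.** For independent random cuts, $\alpha\ge0$ and $\kappa>0$,

$$\mathbb E|\mathcal P_\alpha(t)|\le\mathcal V(\kappa)\,(1+\alpha+\kappa/2)^t.$$

*Proof.* A family of sign vectors *shatters* $S\subseteq[t]$ if its restriction to $S$ is all of $\{\pm1\}^S$. Pajor's lemma [15] states that a family shatters at least as many sets as it has members.

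Let $\mathbf A_S$ have rows $\mathbf a_j$, $j\in S$. We claim that if $\mathcal P_\alpha(t)$ shatters $S$, then

$$\boldsymbol\theta_S\in\mathbf A_S\mathcal B+[-\alpha,\alpha]^S.\tag{3}$$

If (3) fails, separation gives a vector $\mathbf c$ with $\mathbf c^\top(\mathbf A_S\mathbf z-\boldsymbol\theta_S)<-\alpha\|\mathbf c\|_1$ for all $\mathbf z\in\mathcal B$. Choose $\mathbf s\in\mathcal P_\alpha(t)$ with $s_jc_j=|c_j|$ on $S$. For $\mathbf z\in\mathcal K_\alpha(\mathbf s)$, summing the defining inequalities with weights $|c_j|$ gives a contradiction.

Adding a coordinate segment of length $2\alpha$ to a compact convex set lengthens each nonempty fibre in that direction by $2\alpha$. Applying this to the coordinates one at a time gives

$$\mathrm{vol}_{|S|}\big(\mathbf A_S\mathcal B+[-\alpha,\alpha]^S\big)=\sum_{J\subseteq S}(2\alpha)^{|S|-|J|}\,\mathrm{vol}_{|J|}(\mathbf A_J\mathcal B)\le\mathcal V(\kappa)(2\alpha+\kappa)^{|S|}.$$

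Given the vectors $\mathbf a_j$, the vector $\boldsymbol\theta_S$ is uniform on $[-1,1]^S$. So (3) has probability at most $\mathcal V(\kappa)(\alpha+\kappa/2)^{|S|}$. Summing over $S$ proves the lemma. ∎

Call the first $t$ cuts *bad* if some $\mathcal K_\kappa(\mathbf s)$ with $\mathbf s\in\{\pm1\}^t$ has $\rho$-diameter greater than $\delta$.

**Lemma 9.** For $2t$ independent random cuts and any $M\ge1$,

$$\Pr\big[\text{the first }t\text{ cuts are bad and }|\mathcal P_\kappa(2t)|\le M\big]\le e^{-\delta t/16}+M^2\,2^{-\delta t/4}.$$

*Proof.* Let $E$ be the event that two members of $\mathcal P_\kappa(2t)$ agree in their first $t$ positions and differ in at least $\delta t/4$ positions.

Condition on bad first cuts, and fix $\mathbf z,\mathbf z'\in\mathcal K_\kappa(\mathbf s)$ with $\rho(\mathbf z,\mathbf z')>\delta$. Extend $\mathbf s$ once by the signs of $\mathbf z$ on the last $t$ cuts, and once by those of $\mathbf z'$. Both extensions lie in $\mathcal P_\kappa(2t)$.

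Each of the last $t$ cuts separates $\mathbf z$ from $\mathbf z'$ independently, with probability $\rho(\mathbf z,\mathbf z')/2>\delta/2$. By the Chernoff bound, a binomial variable of mean $m$ falls below $m/2$ with probability at most $e^{-m/8}$. Hence $E$ fails with conditional probability at most $e^{-\delta t/16}$.

It remains to bound the probability that $E$ holds and $|\mathcal P_\kappa(2t)|\le M$. Swap cuts $j$ and $t+j$ with probability $1/2$, independently for each $j\in[t]$. This preserves the law of the cuts and only permutes the coordinates of the patterns.

Fix the cuts before swapping, with $|\mathcal P_\kappa(2t)|\le M$, and fix two patterns that differ exactly on a set $J$. All of $J$ lands in the second half with probability either $0$ or $2^{-|J|}$. A union bound over the at most $M^2$ pairs with $|J|\ge\delta t/4$ gives the second term. ∎

*Correctness.* If a round passes Step 2, then $|\mathcal P_\kappa(2t)|\le M$ by (1). We have $M\le e^{10\gamma t}$, $\delta=150\gamma$ and $\gamma t\ge\lambda$. By Lemma 9, round $\lambda$ passes with bad cuts with probability at most

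$$e^{-150\gamma t/16}+e^{(20-37.5\ln2)\gamma t}\le2e^{-5\lambda}.$$

The sum over all rounds is $2/(e^5-1)<0.02$.

Suppose the cuts of the final round are not bad. Any $\mathbf z\in\mathcal B$ lies in some $\mathcal K_0(\mathbf s)$, and Step 3 retains this $\mathbf s$ by (1). Both $\mathbf z$ and $\mathbf z_{\mathbf s}$ lie in $\mathcal K_\kappa(\mathbf s)$, so $\rho(\mathbf z,\mathbf z_{\mathbf s})\le\delta$. Taking $\epsilon\mathbf z$ to be a minimizer of $f$ and applying (2) shows that $\epsilon\mathbf z_{\mathbf s}$ is $\delta$-optimal. The event used here does not involve the sample, the biases or the activation.

*Cost.* Step 2 performs at most $4tM$ tests. Step 3 retains at most $|\mathcal P_\kappa(2t)|\le M$ patterns per level. A round therefore costs $M\cdot\mathrm{poly}(d,h,t,1/\kappa)$ and outputs at most $M$ points.

Write $V=\mathcal V(\kappa)$. By (1), a round is abandoned only if $|\mathcal P_{2\kappa}(2t)|>M$. Lemma 8 gives

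$$\mathbb E|\mathcal P_{2\kappa}(2t)|\le V(1+5\kappa/2)^{2t}\le Ve^{5\tau\gamma t}.$$

By Markov's inequality, round $\lambda$ is abandoned with probability at most $Ve^{-5\lambda}$.

Put $\lambda_0=\lceil(\ln V)/5\rceil+1$, which is $O(d\ln(2/\kappa))$. The rounds are independent, so for $j\ge0$, round $\lambda_0+j$ is reached with probability at most $e^{-5j(j+1)/2}$. In that round and all earlier ones,

$$M\le e^{5(1+\tau)(\lambda_0+j+1)}\le V^{1+\tau}e^{10(j+3)}.$$

The series $\sum_j(j+1)^ce^{10j-5j(j+1)/2}$ converges for every fixed $c$. This gives both expectation bounds. ∎

### B.2 Proof of Theorem 3

Assume $\mathcal V(11\delta)>1$, since otherwise the claim is trivial. Let $\mathbf U$, with rows $\mathbf u_1,\dots,\mathbf u_k$, attain $\mathcal V(11\delta)$. Take $2k$ ReLU units with weights $\pm\mathbf u_j$ and output weights $1/k$. Then $\Lambda\le2$.

For $\mathbf z\in\mathcal B$, the sample $(-\mathbf z,1)$ has $f(\boldsymbol\Delta)=\|\mathbf U\boldsymbol\Delta-\mathbf U\mathbf z\|_1/k$, with minimum 0. So the $\ell_1$ balls of radius $2\delta k$ around the images of the list members cover $\mathbf U\mathcal B$. Each ball has volume

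$$(4\delta k)^k/k!\le(4e\delta)^k\le(11\delta)^k.$$

Comparing volumes proves the claim. ∎

### B.3 Proof of Theorem 4

Let $D(\nu)$ be the largest $k$ for which some admissible $\mathbf U\in\mathbb R^{k\times d}$ has $\mathbf U\mathcal B\supseteq[-\nu,\nu]^k$.

**Lemma 10.** We have $D(\nu)\ge\min(d,\lfloor1/\nu\rfloor)$. There are also absolute constants $K$ and $c_0\in(0,1]$ such that

$$\ln\mathcal V(5\eta)\le K\,D(c_0\eta)\ln(2/\eta)\qquad(0<\eta<1).$$

*Proof.* Auerbach's lemma gives biorthogonal systems $\mathbf e_j\in\mathcal B$ and $\mathbf u_j\in\mathcal B_*$, $j\in[d]$. For $k\le d$ and $|p_j|\le1/k$, the point $\sum_{j\le k}p_j\mathbf e_j$ lies in $\mathcal B$. This proves the first claim.

For the second, we use [16, Theorem 1]. It states that a class of functions bounded by 1 has $L_2$ covering number at radius $\eta$, under any probability measure, at most $(2/\eta)^{Kn}$. Here $n$ is the largest size of a set $S$ with levels $(\theta_j)_{j\in S}$ such that, for every $\mathbf s\in\{\pm1\}^S$, some function $\psi$ in the class satisfies $s_j(\psi(j)-\theta_j)\ge c_0\eta$ on $S$.

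Let $\mathbf U\in\mathbb R^{k\times d}$ attain $\mathcal V(5\eta)$; we may assume $k\ge1$. Regard $\mathbf U\mathcal B$ as a class of functions on $[k]$ with the uniform measure. An $L_2$ ball of radius $\eta$ has volume at most $(\sqrt{2\pi e}\,\eta)^k\le(5\eta)^k$. The covering number is therefore at least $\mathcal V(5\eta)$.

We obtain a set $S$ with $K|S|\ln(2/\eta)\ge\ln\mathcal V(5\eta)$, and witnesses $\mathbf z^{\mathbf s}\in\mathcal B$. The point $\mathbf z=(\mathbf z^{\mathbf s}-\mathbf z^{-\mathbf s})/2$ lies in $\mathcal B$ and satisfies $s_j\mathbf u_j^\top\mathbf z\ge c_0\eta$ on $S$. So the support function of $\mathbf U_S\mathcal B$ dominates $c_0\eta\|\cdot\|_1$. Equivalently, $\mathbf U_S\mathcal B\supseteq[-c_0\eta,c_0\eta]^S$. ∎

A *parity system* is a list $\mathcal E$ of constraints on Boolean variables, each of the form $\omega_i\ne\omega_{i'}$ or $\omega_i=\omega_{i'}$. Let OPT be the largest fraction of them that one assignment satisfies.

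**Lemma 11.** Fix a well scaled norm, an even integer $q\ge4$, and an integer $m\ge1$. Suppose $1\le k\le D(\nu)$ and $\delta q^{2m}\le\nu$. Every parity system on at most $km$ variables can be mapped to a two-layer ReLU instance such that each $\delta$-optimal $\boldsymbol\Delta$ satisfies

$$\mathrm{OPT}-72/q\le-f(\boldsymbol\Delta)\le\mathrm{OPT}.$$

The map takes time $\mathrm{poly}(d,1/\delta,|\mathcal E|)$, given polynomially many advice bits that do not depend on the system.

*Proof.* Take $\mathbf x=\mathbf 0$, $y=1$ and $\epsilon=1$. Let $\mathbf U$ be admissible with $\mathbf U\mathcal B\supseteq[-\nu,\nu]^k$; note that $\nu\le1$. The advice consists of rational vectors $\boldsymbol\xi_j$ with $\|\boldsymbol\xi_j-\mathbf u_j/\nu\|_*\le q^{-m}$. Since the norm is well scaled, $O(d+\ln(1/\delta))$ bits per entry suffice. Also $\|\boldsymbol\xi_j\|_*\le2/\nu$.

Index the variables by pairs $i=(j,l)$ with $j\in[k]$ and $0\le l<m$, and put $\phi_i(\mathbf z)=q^l\boldsymbol\xi_j^\top\mathbf z$. Let $T(s)$ be the distance from $s$ to $\mathbb Z$. With $R=q^m$, let $T_R$ equal $T$ on $[-R,R]$ and vanish elsewhere. Define

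$$-f(\mathbf z)=\frac2{|\mathcal E|}\sum_{e=(i,i')\in\mathcal E}T_R\big(\phi_i(\mathbf z)-\phi_{i'}(\mathbf z)+c_e\big),$$

where $c_e=0$ for an inequality and $c_e=1/2$ for an equality.

The function $T_R$ is a combination of $4R+1$ shifted ReLUs whose coefficients have absolute sum $8R$. Since $R\le\delta^{-1/2}$, the network has polynomial size. Moreover,

$$\delta\Lambda\le\delta\cdot2\cdot8q^m\cdot\frac{4q^{m-1}}\nu\le\frac{64}q.\tag{4}$$

For the upper bound, fix any $\mathbf z$. Draw $\chi$ uniformly from $[0,1]$ and set $\omega_i=\lfloor2(\phi_i(\mathbf z)+\chi)\rfloor\bmod2$. Constraint $e$ holds with probability exactly $2T(\phi_i(\mathbf z)-\phi_{i'}(\mathbf z)+c_e)$. Since $T_R\le T$, we get $-f(\mathbf z)\le\mathrm{OPT}$.

For the lower bound, let $\boldsymbol\omega$ be an optimal assignment. Choose $\mathbf z\in\mathcal B$ with

$$\mathbf u_j^\top\mathbf z/\nu=\tfrac12\sum_{l=0}^{m-1}\omega_{(j,l)}\,q^{-l}\in[0,1]\qquad(j\in[k]).$$

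After multiplication by $q^l$, the terms before index $l$ are integers because $q$ is even, and the later terms sum to at most $1/q$. Replacing $\mathbf u_j/\nu$ by $\boldsymbol\xi_j$ adds an error of at most $1/q$. Thus $\phi_i(\mathbf z)$ is within $2/q$ of $\omega_i/2$ modulo 1.

All arguments of $T_R$ have absolute value at most $2q^{m-1}+1\le R$. As $T$ is 1-Lipschitz, $-f(\mathbf z)\ge\mathrm{OPT}-8/q$. Combining this with (4) proves the lemma. ∎

*Hard parity systems.* Dinur's quasi-linear PCP theorem [17] gives a constant $\gamma_0>0$ and a polynomial-time map from 3-CNF formulas of length $N$ to 3-CNF formulas with $N\,\mathrm{polylog}\,N$ clauses. Satisfiable formulas stay satisfiable. For an unsatisfiable formula, every assignment violates at least a $\gamma_0$ fraction of the new clauses.

We apply the standard not-all-equal gadget. Add one global variable $o$ and, for each clause $a\vee b\vee c$, a fresh variable $w$. Require every pair within $\{a,b,w\}$ to differ, and likewise every pair within $\{\neg w,c,o\}$. Complementing all variables preserves these constraints, so we may take $o$ to be false.

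With the best choice of $w$, a satisfied clause meets four of its six constraints, and a violated clause meets two. We obtain a parity system on $N\,\mathrm{polylog}\,N$ variables with $\mathrm{OPT}=2/3$ in the satisfiable case and $\mathrm{OPT}\le2/3-\gamma_0/3$ otherwise. Fix an even $q\ge4$ with $72/q<\gamma_0/3$.

*The number of variables available.* Take $C\ge\max(5q^2/c_0,\,2(2q)^4)$. Since $H>0$, we have $C\delta<2$, so $\delta\le(2q)^{-4}$. We claim that Lemma 11 applies with $km\ge cH/\ln(2+H)$, for an absolute constant $c>0$.

1. Suppose $d\le\delta^{-1/2}$. Take $k=d$, $\nu=1/d$ and $m=\lfloor\ln(1/\delta)/(4\ln q)\rfloor\ge1$. Then $\delta q^{2m}\le\delta^{1/2}\le\nu$. Since $H\le d\ln(2/\delta)$, we have $km=\Omega(H)$.
2. Suppose $d>\delta^{-1/2}$. Take $m=1$, $\nu=q^2\delta$ and $k=D(\nu)$. The first part of Lemma 10 gives $k\ge\delta^{-1/2}$. The second part, with $\eta=\nu/c_0\le C\delta/5<1$, gives $H\le Kk\ln(2/\delta)\le3Kk\ln k$. So either $k\ge H$ or $k\ge H/(3K\ln(2+H))$.

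*Conclusion.* Put $N=\lfloor H^{1-\zeta/2}\rfloor$. For large $H$, the parity systems arising from formulas of length $N$ have at most $km$ variables. Since $N\le d\ln(2/\delta)$, the resulting instances have length $(d/\delta)^{O(1)}$, with an exponent independent of $C$. We take $C$ larger than this exponent.

Suppose a solver has size $S$. Hard-wire the advice, run the reduction and the solver, and test whether $-f(\boldsymbol\Delta)>2/3-\gamma_0/3$. This decides satisfiability with bounded error. Taking the majority of $O(N)$ repetitions and fixing the random bits gives a deterministic circuit of size $(Sd/\delta)^{O(1)}$.

By SH, this size is at least $\exp(N^{1-\zeta/4})$. Since $(1-\zeta/2)(1-\zeta/4)>1-\zeta$, we get $Sd/\delta\ge\exp(H^{1-\zeta})$ for all sufficiently large $H$. ∎

## Appendix C. Proofs of Section 5: Implications

### C.1 Proof of Corollary 5

Let $\mathbf U$ be admissible with $k\ge1$ rows, and let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^k$. Write $\mathcal B_2^k$ for the Euclidean unit ball. Urysohn's inequality states that

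$$\left(\frac{\mathrm{vol}_k(\mathbf U\mathcal B)}{\mathrm{vol}_k(\mathcal B_2^k)}\right)^{1/k}\le\frac{\mathbb E\|\mathbf U^\top\mathbf g\|_*}{\mathbb E\|\mathbf g\|_2}.$$

Using $\mathrm{vol}_k(\mathcal B_2^k)^{1/k}\le\sqrt{2\pi e/k}$ and $\mathbb E\|\mathbf g\|_2\ge\sqrt{2k/\pi}$, we get

$$\mathrm{vol}_k(\mathbf U\mathcal B)^{1/k}\le\frac6k\,\mathbb E\|\mathbf U^\top\mathbf g\|_*.$$

Let $p'$ be the exponent dual to $p$. Gaussian moment bounds give, with squares and roots taken entrywise,

$$\mathbb E\|\mathbf U^\top\mathbf g\|_{p'}\le\sqrt{p'}\,\Big\|\Big(\sum_j\mathbf u_j^2\Big)^{1/2}\Big\|_{p'}\le\sqrt{p'}\,k^{1-1/r}.$$

The last step uses the triangle inequality in $\ell_{p'/2}$ when $p'\ge2$, and $\|\cdot\|_2\le\|\cdot\|_{p'}$ when $p'\le2$. With $A=6\sqrt{p'}/\delta$, it follows that

$$\ln\mathcal V(\delta)\le\sup_{k>0}\ \frac kr\ln\frac{A^r}k=\frac{A^r}{er}.$$

For $p=1$, the same calculation with $\mathbb E\|\mathbf U^\top\mathbf g\|_\infty\le\sqrt{2k\ln(2d)}$ gives $\ln\mathcal V(\delta)=O(\delta^{-2}\ln(2d))$. The running times follow from Theorem 2 with $\tau=1$.

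For the lower bound, note that $\mathcal V(\delta)\ge2^{D(\delta)}$. If $p\ge2$, the first $\lfloor\delta^{-p}\rfloor$ coordinate functionals show that $D(\delta)\ge\delta^{-p}/2$.

If $p<2$, let $k$ be the largest power of two not exceeding $\delta^{-2}$, and let $\mathbf G$ be a $k\times k$ Hadamard matrix. The matrix $\mathbf U=k^{-1/p'}\mathbf G$, acting on the first $k$ coordinates, is admissible. For $\mathbf c\in[-\delta,\delta]^k$, the point $\mathbf z=k^{-1/p}\mathbf G^\top\mathbf c$ satisfies $\mathbf U\mathbf z=\mathbf c$ and

$$\|\mathbf z\|_p\le k^{1/p-1/2}\|\mathbf z\|_2=\|\mathbf c\|_2\le1.$$

So $D(\delta)\ge\delta^{-2}/2$. In both cases $\ln\mathcal V(\delta)\ge\delta^{-r}/3$. Theorem 4 with $d=\lceil\delta^{-r}\rceil$ and $\delta\to0$ now excludes every exponent smaller than $r$. ∎

### C.2 Proof of Corollary 6

Suppose the final cuts are not bad, which has probability at least $0.98$. Let $\epsilon\mathbf z^\star$ minimize $f$. Then $\mathbf z^\star\in\mathcal K_\kappa(\mathbf s)$ for some output pattern $\mathbf s$.

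Let $\epsilon\hat{\mathbf z}$ minimize $g$ on $\epsilon\mathcal K_\kappa(\mathbf s)$. Then $g(\epsilon\hat{\mathbf z})\le g(\epsilon\mathbf z^\star)$. The cell has diameter at most $\delta$, so (2) gives $f_1(\epsilon\hat{\mathbf z})\le f_1(\epsilon\mathbf z^\star)+\delta\Lambda_1$. Adding the two inequalities proves the claim. ∎

### C.3 Proof of Corollary 7

Induction over the layers gives

$$|f(\boldsymbol\Delta)-f(\boldsymbol\Delta')|\le\sum_i\pi_i|\mathbf w_i^\top(\boldsymbol\Delta-\boldsymbol\Delta')|.$$

This is (2), the only property of $f$ used in Appendix B.1.

For the converse, let $\mathbf U\in\mathbb R^{k\times d}$ attain $\mathcal V(17\delta)$, which we may assume exceeds 1. Take $\epsilon=1$, draw $\mathbf c$ uniformly from $\mathbf U\mathcal B$, and set

$$f(\boldsymbol\Delta)=-\mathrm{ReLU}\big(3\delta-\|\mathbf U\boldsymbol\Delta-\mathbf c\|_1/k\big).$$

This is a three-layer ReLU network in which only the biases depend on $\mathbf c$. It has $\Lambda\le2$ and minimum $-3\delta$.

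Call $\boldsymbol\Delta$ a *hit* if $\|\mathbf U\boldsymbol\Delta-\mathbf c\|_1\le3\delta k$. Every $\delta$-optimal point is a hit, and $f$ vanishes in a neighbourhood of every point that is not a hit. A fixed point is a hit with probability at most

$$\frac{(6e\delta)^k}{\mathrm{vol}_k(\mathbf U\mathcal B)}\le\frac1{\mathcal V(17\delta)}.$$

Fix the random choices of a method that makes at most $Q$ queries, and run it with all answers equal to zero. This determines at most $Q+1$ points, including the output. If none of them is a hit, the true run is identical and fails. The success probability is therefore at most $(Q+1)/\mathcal V(17\delta)$. ∎
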